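# On the critical density for series expansions of band-limited functions with convex spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega,T\subset\mathbb R^m$ be convex bodies with $T=-T$, and let $g$ be an integrable function whose Fourier transform is nonzero exactly on the interior of $\Omega+2T$. We study how sparse a relatively separated set $Y$ can be if every $f\in L^2$ with spectrum in $\Omega$ is a series $\sum_{y\in Y}c_y\,g(\cdot-y)$ with $c\in\ell^2$. The infimum of the densities of such sets is at least $|\Omega+T|$, with equality if and only if $\Omega+T$ tiles space by translations. For concentric balls the infimum is at most $4m|\Omega+T|$, although every lattice loses an exponential factor. For $m\ge4$ no lattice is optimal in this case. For arbitrary symmetric $\Omega$ the loss is at most $8m(1.81)^m$. The upper bounds come from exact cardinal series with real weights on finite unions of lattices, and these series also converge in weighted $L^p$-spaces, $p<\infty$. Their stability constants depend on $m$. For quadrature formulas of nearly critical density on the ball, this dependence is shown to be unavoidable.

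**Key words.** irregular sampling, series of translates, Beurling density, weak tiling, quadrature, lattice packings

**AMS subject classifications.** 94A20, 42C15, 52C22, 65D32

## 1. Introduction

The cardinal series serves two purposes. It recovers a band-limited function from samples, and it builds that function from translates of one kernel. Feichtinger and Gröchenig [FG] separated these tasks and solved both on irregular sets. Their Theorem 3.2 concerns the second. If $g$ is integrable and band-limited and $\hat g$ has no zero on the compact set $\Omega$, then every function with spectrum in $\Omega$, in any of a large class of Banach spaces, has an expansion

$$f=\sum_{y\in Y}c_y\,g(\cdot-y),\tag{1.1}$$

provided that $Y$ is sufficiently dense.

For the first task the critical density is Landau's rate $|\Omega|$. This paper asks for the critical density of the second.

### 1.1. The density problem for series expansions

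The Fourier transform of an integrable kernel is continuous, so it must have a transition band around $\Omega$. Throughout, $\Omega$ and $T$ are convex bodies (compact, with nonempty interior), $T=-T$, and $g\in L^1(\mathbb R^m)$ satisfies

$$\{t:\hat g(t)\neq0\}=S:=\operatorname{int}(\Omega+2T).\tag{1.2}$$

We call $M:=\Omega+T$ the *middle body*. The standard example is $\hat g=1_M*\varphi$, where $\varphi$ is a smooth probability density that is positive exactly on $\operatorname{int}T$.

Write $\mathcal D(\Omega,g)$ for the infimum of the densities at which (1.1) is possible in $L^2$ (Definition 2.1). Sampling theory [La], [MM] gives only $|\Omega|\le\mathcal D(\Omega,g)\le|S|$. The problem differs from Landau's because aliasing is permitted inside the transition band.

We show that the answer depends on shape as well as volume. The bound $\mathcal D(\Omega,g)\ge|M|$ always holds, and it is sharp precisely when $M$ is a translational tile, however thin the transition band is. For lattices the excess over $|M|$ is the reciprocal of a packing density. For irregular sets it can be much smaller: for balls it is at most $4m$.

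### 1.2. The approach of this paper

For the lower bound we randomize $Y$ by translation and count dimensions per unit volume. When the density is nearly $|M|$, this count forces $Y$ to carry a weighted quadrature formula for almost all of $M-M$, a set that may be much larger than $S$. Almost all of the weights must be positive. They define an inner product in which separated frequency bands are orthogonal, and from this we obtain a weak tiling by $M$.

For the upper bounds we start from a lattice that is too sparse and cancel its aliases one at a time. Each alias can be isolated in a hyperplane, so cancelling it is a problem of the same kind in dimension $m-1$. The cost is small because off-center sections are small.

### 1.3. Review of the literature

The connection between multivariate cardinal series and lattice packings goes back to Petersen and Middleton [PM]. For balls it forces lattices to oversample by a factor of at least $2^{(0.599+o(1))m}$ [KL]. The general existence theorems for lattice packings known to us, including [Kl] for balls, reduce the factor $2^m$ only by a power of $m$.

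Lev and Matolcsi [LM] proved that a convex body with an orthogonal basis of exponentials is a tile. The closest work to our lower bound is that of Huang [Hu] on tight frames of exponentials with *positive* weights. For a convex spectrum, such frames approach Landau's density exactly when the spectrum tiles. They also obey the linear programming bound for packings, which is exponential for balls [CZ]. Here no orthogonality, positivity or weights are assumed. Our proof ends by applying the geometric theorem on weak tilings in [KLM], so it is not a new proof of [LM].

Invariant measures on hulls were used for density theorems in [ER], and the trace below is the usual one for random operators [LPV]. Signed combinations of grids go back to Smolyak [Sm], and sampling on unions of lattices is treated in [BF]. The estimate of caps by the Cramér transform in Theorem 3.3 follows an idea used for half-space depth in [BGP].

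### 1.4. A short overview

Section 2 introduces the spaces, the quadrature formulas and the dimension function. The results are stated in § 3 and proved in § 4.

## 2. Function spaces and operators

We write $\hat f(t)=\int f(x)e^{-2\pi ix\cdot t}dx$, $\operatorname{spec}f=\operatorname{supp}\hat f$, $L_yf=f(\cdot-y)$ and $e_t(x)=e^{2\pi it\cdot x}$. The open ball of radius $r$ about $0$ is $K_r$, and $\omega_m=|K_1|$. For a bounded measurable set $E$, let $PW(E)$ be the space of $f\in L^2$ with $\hat f=0$ a.e. outside $E$.

A set $Y$ is *relatively separated* if $\sup_x\#(Y\cap(x+K_1))<\infty$. Its lower density is

$$D^-(Y)=\liminf_{R\to\infty}\ \inf_x R^{-m}\,\#\bigl(Y\cap(x+[0,R]^m)\bigr).$$

Let $L^1_\alpha$ be the $L^1$-space with weight $(1+|x|)^\alpha$, $\alpha\ge0$. Let $v>0$ be continuous with $v(x+y)\le C(1+|x|)^\alpha v(y)$, and put $L^p_v=\{f:fv\in L^p\}$. We use three facts from [FG, Theorem 2.1 and Remark 2.4], for fixed compact spectra and relatively separated $Y$:

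- the local maximal function of a band-limited $f\in L^p_v$ lies in $L^p_v$;
- restriction to $Y$ maps such functions boundedly into $\ell^p_v(Y)$;
- for band-limited $g\in L^1_\alpha$, the map $c\mapsto\sum c_yL_yg$ is bounded from $\ell^p_v(Y)$ to $L^p_v$.

**Definition 2.1.** A relatively separated set $Y$ is an *expansion set* for $(\Omega,g)$ if every $f\in PW(\Omega)$ has a representation (1.1) with $c\in\ell^2(Y)$. The infimum of $D^-(Y)$ over all expansion sets is $\mathcal D(\Omega,g)$.

**Definition 2.2.** A *quadrature formula exact on* $E$ consists of a relatively separated set $Y$ and bounded complex weights $w_y$ such that

$$\sum_{y\in Y}w_yF(y)=\int F\qquad\text{for all }F\in L^1\text{ with }\operatorname{spec}F\subset E.\tag{2.1}$$

If $E=-E$, the weights may be replaced by their real parts.

**Proposition 2.1.** *Let $(Y,w)$ be exact on $M-M$, and let $g\in L^1_\alpha$ satisfy (1.2). There is a band-limited $g_1\in L^1_\alpha$ such that*

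$$f=\sum_{y\in Y}w_y\,(f*g_1)(y)\,L_yg\tag{2.2}$$

*for every $f\in L^p_v$ with spectrum in $\Omega$. The coefficients depend boundedly on $f$ in $\ell^p_v$. The series converges pointwise, and in norm if $p<\infty$. In particular, $Y$ is an expansion set. If $\hat g=1$ on $\Omega$, then*

$$f=\sum_{y\in Y}w_y\,f(y)\,L_yg.\tag{2.3}$$

*Proof.* Such an $f$ is $O((1+|x|)^\alpha)$. Hence $y\mapsto f(y)g(x-y)$ is integrable, with spectrum in $\Omega-\overline S=M-M$. Thus (2.1) gives

$$f*g=\sum w_yf(y)L_yg.$$

By the Wiener–Lévy theorem choose $g_1$ with $\hat g_1\hat g=1$ near $\Omega$. Applying the identity to $f*g_1$ gives (2.2). The norm statements follow from the facts above.

If $\hat g=1$ on $\Omega$, then $f*g=f$ whenever $\operatorname{spec}f\subset\operatorname{int}\Omega$. For general $f$, apply this to $e_{(1-s)t_0}(x)f(sx)$ with $t_0\in\operatorname{int}\Omega$, and let $s\uparrow1$ using dominated convergence. $\square$

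**Definition 2.3.** An *alias function* is a finite sum $h=\sum_i n_i1_{t_i+\Lambda_i}$, where $n_i\in\mathbb Z$ and the $\Lambda_i$ are lattices of full rank. The *cost* of this sum is $\sum_i\det\Lambda_i$. For a bounded open convex set $O\ni0$, let $q(O)$ be the infimum of the costs of alias functions that agree with $1_{\{0\}}$ on $O$.

Clearly $q(sO)=s^mq(O)$.

**Proposition 2.2.** *An alias function that agrees with $1_{\{0\}}$ on $O$ yields a quadrature formula exact on $\overline O$. Its nodes form a finite union of lattices whose densities add up to the cost.*

*Proof.* For band-limited $F\in L^1$, Poisson's formula gives

$$\sum_i n_i\det\Lambda_i\sum_{y\in\Lambda_i^*}e_{-t_i}(y)F(y)=\sum_\xi h(\xi)\hat F(\xi).$$

If $\operatorname{spec}F\subset\overline O$, the continuous function $\hat F$ vanishes outside $O$, so the right side is $\hat F(0)$. The dual lattice $\Lambda_i^*$ has density $\det\Lambda_i$. $\square$

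We next define dimension per unit volume. Given a relatively separated set $Y_*$, its *hull* is the vague closure of the translates of $\sum_{y\in Y_*}\delta_y$. It is a compact metrizable space of integer-valued measures $\sigma$ with uniformly bounded local mass.

Averaging over cubes that realize $D^-(Y_*)$ produces a translation invariant probability measure on the hull with intensity $D^-(Y_*)$. Intensity is a continuous affine function of the invariant measure, so its minimum is attained at an ergodic one. Fix such a measure and put $Y=\operatorname{supp}\sigma$. Then

$$D:=\mathbb E\,\#(Y\cap[0,1)^m)\le D^-(Y_*).\tag{2.4}$$

We call $Y$ a *stationary version* of $Y_*$.

Consider $\mathcal H_\sigma=PW(Q)\oplus\ell^2(Y)$, where the cube $Q$ may be enlarged whenever necessary. This is a reproducing kernel subspace of $L^2(Z)$, where $Z=\mathbb R^m\sqcup Y$ carries Lebesgue and counting measure.

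A *covariant operator* is a measurable, uniformly bounded family of operators on the spaces $\mathcal H_\sigma$ that commutes with simultaneous translation of $\sigma$ and of the functions. These operators form a $*$-algebra closed under bounded strong limits of sequences, and therefore under polar decomposition. If $A$ has the kernel $a(u,u')$, set

$$\operatorname{tr}A=\mathbb E\int_{Z\cap[0,1)^m}a(u,u)\,du.$$

A subspace $V$ is covariant if its orthogonal projection $P_V$ is, and then $\dim V:=\operatorname{tr}P_V$. In particular, $\dim PW(E)=|E|$ and $\dim\ell^2(Y)=D$.

**Proposition 2.3.** *The functional $\operatorname{tr}$ is a finite positive trace. For covariant $A,V,V'$,*

$$\dim V=\dim(V\cap\ker A)+\dim\overline{AV},\tag{2.5}$$

$$\dim\overline{V+V'}+\dim(V\cap V')=\dim V+\dim V'.\tag{2.6}$$

*If $\dim V>0$, then $V\ne\{0\}$ almost surely.*

*Proof.* With $C_k=Z\cap(k+[0,1)^m)$ we have

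$$\operatorname{tr}A^*A=\sum_{k\in\mathbb Z^m}\mathbb E\int_{u\in C_k}\int_{u'\in C_0}|a(u,u')|^2.$$

Translating the $k$th term by $-k$ gives $\operatorname{tr}AA^*$, and polarization gives the trace property. Formula (2.5) follows by applying this to the partial isometry in the polar decomposition of $AP_V$. Formula (2.6) is (2.5) for the operator $I-P_V$ on $V'$. The last assertion follows from ergodicity. $\square$

## 3. The main results

The first theorem gives the necessary density and decides when it is sharp.

**Theorem 3.1** (Density and tiling). *Let $\Omega$ and $T=-T$ be convex bodies, let $g\in L^1$ satisfy (1.2), and put $M=\Omega+T$. Then*

$$\mathcal D(\Omega,g)\ge|M|.$$

*Equality holds if and only if $M$ tiles $\mathbb R^m$ by translations. In that case a lattice attains the infimum.*

No uniform bound on the coefficients, or on the clustering of the points, is imposed along a minimizing sequence.

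**Corollary A.** *Let $M=-M$ be a convex body. Every quadrature formula exact on $2M$ has $D^-(Y)\ge|M|$. The infimum of these densities equals $|M|$ if and only if $M$ tiles by translations.*

The next theorem shows that, for balls, the excess over $|M|$ is far smaller than packing would suggest. Let $\Delta_m$ be the largest density of a lattice packing of balls in $\mathbb R^m$.

**Theorem 3.2** (Cardinal series for isotropic spectra). *For all $m\ge1$ and $r>0$ there is a quadrature formula with real weights, exact on $\overline K_{2r}$, whose nodes form a finite union of lattices of total density at most*

$$4m\,|K_r|.$$

*For $m\ge4$ the total density can at the same time be made strictly smaller than $|K_r|/\Delta_m$.*

**Corollary B.** *Let $m\ge2$, $0<a<b$ and $r=(a+b)/2$. Let $g\in L^1$ satisfy $\{\hat g\ne0\}=K_b$. Then*

$$|K_r|<\mathcal D(\overline K_a,g)\le4m\,|K_r|,$$

*and the upper bound is realized by the series of Proposition 2.1. Every lattice that is an expansion set has density at least $|K_r|/\Delta_m$. For $m\ge4$ this exceeds $\mathcal D(\overline K_a,g)$.*

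An exponential gain over the Minkowski–Hlawka bound is possible for every convex spectrum.

**Theorem 3.3** (General convex spectra). *For every convex body $M\subset\mathbb R^m$ there is a quadrature formula with real weights, exact on $M-M$, on a finite union of lattices of total density at most $8m(\sqrt8/\pi)^m|M-M|$. Consequently, under (1.2) with $\Omega=-\Omega$,*

$$\mathcal D(\Omega,g)\le8m\left(\frac{4\sqrt2}{\pi}\right)^m|M|.$$

By Proposition 2.1, these series are stable in each fixed dimension. The last theorem shows that the formulas of Theorem 3.2 cannot be well conditioned uniformly in $m$. For a formula exact on $\overline K_2$, let $\beta$ be the least constant with

$$\sum_y|w_y|\,|f(y)|^2\le\beta\|f\|_2^2\qquad(f\in PW(K_1)).$$

Positive weights have $\beta=1$.

**Theorem 3.4** (The cost in stability). *There is an absolute constant $c>0$ with the following property. If $1/m\le\varepsilon\le1$ and a quadrature formula exact on $\overline K_2$ has $D^-(Y)\le(1+\varepsilon)^m|K_1|$, then*

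$$\beta\ge(c/\varepsilon)^{m/4}.$$

*Remark 3.1.* We do not determine $\mathcal D(\Omega,g)$ exactly for any $M$ that fails to tile. We also do not know whether $4m$ can be replaced by a constant, or whether the second assertion of Theorem 3.2 fails for $m=2,3$.

## 4. Proofs

We use the following published results.

**(T1)** [KLM], building on [LM]. Let $M$ be a convex body. If a locally finite positive measure $\nu$ satisfies $1_M*\nu=1_{\mathbb R^m\setminus M}$ a.e., then $M$ tiles by translations.

**(T2)** (Venkov, McMullen [Mc]). A convex body that tiles by translations also tiles by a lattice.

**(T3)** (Siegel's mean value theorem [Si]). Let $m\ge2$ and $d>0$, and let $\varphi\ge0$ be an integrable Borel function. Some lattice $\Lambda$ of determinant $d$ satisfies $\sum_{\lambda\in\Lambda\setminus\{0\}}\varphi(\lambda)\le d^{-1}\int\varphi$.

**(T4)** (Ball's functional Santaló inequality; see [AKM]). If $\psi$ is even and convex with $0<\int e^{-\psi}<\infty$, then its Legendre transform satisfies $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^m$.

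**(T5)** (Nazarov's estimate for the Bergman kernel of a tube [Na]). For an origin-symmetric convex body $C$,

$$(2\pi)^{-m}\int_{\mathbb R^m}\Bigl(\int_Ce^{-2z\cdot x}dx\Bigr)^{-1}dz\ge(\pi/4)^{2m}|C|^{-2}.$$

**Lemma 4.1** (Duality). *Let $Y_*$ be an expansion set, and let $Y$ be the support of any measure in its hull. Suppose that $F\in L^2$ vanishes on $Y$ and has compact spectrum in $S+\tau$ for some $\tau$. Then $\hat F=0$ a.e. on $\Omega+\tau$. Consequently, restriction to $Y$ is injective on $PW(M+x)$ for every $x$.*

*Proof.* By modulation we may take $\tau=0$. By the open mapping theorem, the coefficients in (1.1) on $Y_*$ can be chosen with $\|c\|_2\le C\|f\|_2$.

Let $F\in L^2$ have compact spectrum in $S$. Define $f,H\in L^2$ by $\hat f=1_\Omega\hat F$ and $\hat H=\hat F/\overline{\hat g}$. Then $\langle H,L_yg\rangle=F(y)$. Expanding $f*g=\sum c_yL_yg$, we obtain

$$\|f\|_2^2=\langle H,f*g\rangle=\sum_{y\in Y_*}\overline{c_y}F(y).$$

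Therefore $\|1_\Omega\hat F\|_2^2\le C'\int|F|^2d\sigma$ when $\sigma$ is the counting measure of $Y_*$. This inequality is invariant under translations. It passes to vague limits because the local maximal function of $F$ is in $L^2$. The first assertion follows.

For $\tau\in\operatorname{int}T$ we have $M\subset S+\tau$, and the corresponding sets $\operatorname{int}\Omega+\tau$ cover $\operatorname{int}M$. This proves injectivity on $PW(M)$, and modulation gives it on $PW(M+x)$. $\square$

In the next two lemmas, $Y$ is a stationary version of an expansion set and $D$ is its intensity. Let $U(E)\subset\ell^2(Y)$ be the closure of the restrictions of functions in $PW(E)$. By Lemma 4.1 and (2.5),

$$\dim U(E)=|E|\quad\text{if }E\text{ lies in a translate of }M.\tag{4.1}$$

**Lemma 4.2** (Nearly critical sets carry weights). *Let $M'\subset\operatorname{int}M$ be a convex body, and let $\delta>0$ be sufficiently small. There is $\eta>0$, depending only on $\Omega,T,M',\delta$, such that $D\le|M|+\eta$ implies the following.*

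*Almost surely there are finitely or countably many nonzero functions $G_k\in PW(K_\delta)$, with $\Gamma=\sum_k|G_k|^2$ bounded and positive a.e., and uniformly bounded real weights $w_y$, such that*

$$\sum_{y\in Y}w_yF(y)=\int F\,\Gamma\qquad(F\in L^1,\ \operatorname{spec}F\subset M'-M').\tag{4.2}$$

*Multiplication by $w$ is covariant.*

*Proof.* Write $c\in M'$ as $c=\omega+t$ with $\omega\in\operatorname{int}\Omega$ and $t\in\operatorname{int}T$. For $\tau=-\omega$ we have $M-c\subset S+\tau$ and $0\in\operatorname{int}\Omega+\tau$. By compactness, every sufficiently small $\delta$ has the following property: whenever $c,c'\in M'$ and $|c-c'|\le\delta$, there is $\tau$ with

$$(M-c)\cup(M-c')\subset S+\tau,\qquad K_\delta\subset\Omega+\tau.\tag{4.3}$$

We also require $M'+\overline K_{2\delta}\subset M$.

Choose $c_1,\dots,c_n\in M'$ so that consecutive points are at distance at most $\delta$ and every point of $M'$ is within $\delta$ of some $c_i$. Then $K_\delta\subset M-c_i$ for every $i$, and

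$$\Sigma:=\bigcup_i(M-c_i)\supset M'-M'+\overline K_\delta.\tag{4.4}$$

Put $\eta=|K_\delta|/n$ and $N_i=U((M-c_i)\setminus K_\delta)$. By (4.1), $\dim N_i=|M|-|K_\delta|$.

Let $E_i=(M-c_i)\cup(M-c_{i+1})$. By (4.3) and Lemma 4.1, restriction to $Y$ has the same kernel on $PW(E_i)$ as on $PW(E_i\setminus K_\delta)$. Hence (2.5) gives

$$\dim\overline{N_i+N_{i+1}}=\dim U(E_i)-|K_\delta|\le D-|K_\delta|\le\dim N_i+\eta.$$

By (2.6), $\dim(N_i\cap N_{i+1})\ge\dim N_{i+1}-\eta$. Thus adding $N_{i+1}$ to $N_1+\dots+N_i$ increases the dimension of the closure by at most $\eta$. It follows that

$$\dim U(\Sigma\setminus K_\delta)\le|M|-|K_\delta|+(n-1)\eta<|M|\le\dim U(\Sigma).$$

So $W=U(\Sigma)\ominus U(\Sigma\setminus K_\delta)$ is nonzero almost surely.

Let $\mathbf R:PW(\Sigma)\to\ell^2(Y)$ be the restriction operator. Take an orthonormal basis $(u_k)$ of $W$ and put $G_k=\mathbf R^*u_k$. Since $u_k$ lies in the closure of the range of $\mathbf R$, we have $G_k\ne0$. Since $u_k\perp U(\Sigma\setminus K_\delta)$, we have $G_k\in PW(K_\delta)$. By analyticity $\Gamma>0$ a.e. Bessel's inequality gives

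$$\Gamma\le\|\mathbf R\|^2|\Sigma|,\qquad\sum_k|u_k(y)|^2\le1.\tag{4.5}$$

For $F$ as in (4.2), the inclusion (4.4) gives $FG_k\in PW(\Sigma)$. Therefore

$$\sum_yF(y)G_k(y)\overline{u_k(y)}=\langle FG_k,\mathbf R^*u_k\rangle=\int F|G_k|^2.$$

Summation over $k$ is justified by (4.5). It gives (4.2) with the bounded weights $\sum_kG_k(y)\overline{u_k(y)}$. These are the diagonal entries of $\mathbf R\mathbf R^*P_W$, so they are covariant. Since $\Gamma$ is real and $M'-M'$ is symmetric, we may take their real parts. $\square$

**Lemma 4.3** (Orthogonal bands). *In the situation of Lemma 4.2, put $\kappa=D-|M'|$. To each compact set $E$ contained in a translate of $M'$ one can assign a covariant projection $P(E)$ on $\ell^2(Y)$ with these properties:*

1. *$P(E)$ increases with $E$.*
2. *$|E|-\kappa\le\operatorname{tr}P(E)\le|E|$.*
3. *$P(E)P(E')=0$ if $E$ and $E'$ lie in one translate of $M'$ and $\operatorname{dist}(E,E')\ge2\delta$.*

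*Proof.* Let $Y_+=\{y:w_y>0\}$ and $Y_0=Y\setminus Y_+$. If $F\in PW(M'+x)$ vanishes on $Y_+$, then (4.2) gives $\int|F|^2\Gamma\le0$, so $F=0$. By (2.5), $\dim\ell^2(Y_+)\ge|M'|$, and hence $\dim\ell^2(Y_0)\le\kappa$.

Consequently the space

$$V(E)=\{F\in PW(E):F|_{Y_0}=0\}$$

has dimension between $|E|-\kappa$ and $|E|$. The covariant map $JF=(\sqrt{\max(w_y,0)}\,F(y))_{y\in Y}$ is injective on it. Let $P(E)$ be the projection onto $\overline{JV(E)}$. This gives (1) and (2).

For $F\in V(E)$ and $F'\in V(E')$ as in (3), formula (4.2) yields

$$\langle JF,JF'\rangle=\int F\overline{F'}\,\Gamma=\sum_k\langle FG_k,F'G_k\rangle=0,$$

because $E+K_\delta$ and $E'+K_\delta$ are disjoint. $\square$

*Proof of Theorem 3.1.* For any expansion set $Y_*$, formulas (4.1) and (2.4) give

$$|M|=\dim U(M)\le D\le D^-(Y_*).$$

If $M$ tiles, then (T2) provides a lattice $\Lambda$ with $\det\Lambda=|M|$ and $\Lambda\cap\operatorname{int}(M-M)=\{0\}$. By Propositions 2.2 and 2.1, $\Lambda^*$ is an expansion set of density $|M|$.

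Conversely, suppose that $\mathcal D(\Omega,g)=|M|$. Let $M_j'\subset\operatorname{int}M$ be homothetic copies of $M$, about a fixed interior point, with ratios increasing to $1$. Choose $\delta_j\to0$ small enough for Lemma 4.2. Then choose expansion sets whose stationary versions satisfy the hypothesis of that lemma and have $D_j\to|M|$. Lemma 4.3 gives projections $P_j(E)$, with $\kappa_j\to0$.

Fix a small mesh $s>0$. For $k\in\mathbb Z^m$ let $Q_k$ be the closed cube of side $s$ centered at $sk$, and let $Q_{k,j}$ be the concentric closed cube of side $s-2\delta_j$. Along a subsequence, all the limits

$$b_k=s^{-m}\lim_j\operatorname{tr}\bigl(P_j(Q_{0,j})P_j(Q_{k,j})\bigr)$$

exist. They are nonnegative, and $b_0=1$. We claim that for every $x$,

$$\sum_{Q_k\subset\operatorname{int}M+x}b_k\ \le\ 1\ \le\sum_{Q_k\cap(M+x)\ne\emptyset}b_k.\tag{4.6}$$

For large $j$, the finitely many cubes in the left sum lie in $M_j'+x$. Their projections $P_j(Q_{k,j})$ are then mutually orthogonal, so their sum is at most $I$. This proves the left inequality.

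For the right inequality, consider

$$\Pi_j=\sum_{Q_k\cap(M+x)\ne\emptyset}P_j\bigl(Q_{k,j}\cap(M_j'+x)\bigr).$$

This is a projection by Lemma 4.3(3). The number of terms is fixed, so Lemma 4.3(2) gives $\operatorname{tr}\Pi_j\to|M|$. Since the identity on $\ell^2(Y)$ has trace $D_j\to|M|$, we get $\operatorname{tr}(I-\Pi_j)\to0$. Hence

$$\operatorname{tr}\bigl(P_j(Q_{0,j})\Pi_j\bigr)\to s^m.$$

Each term of $\Pi_j$ is dominated by the corresponding $P_j(Q_{k,j})$, and (4.6) follows.

By the left inequality in (4.6), the measures $\nu_s=\sum_kb_k\delta_{sk}$ are locally bounded uniformly in small $s$. Let $\nu$ be a vague limit along a sequence $s\to0$. Semicontinuity on open and on compact sets gives

$$\nu(\{0\})\ge1,\qquad\nu(\operatorname{int}M+x)\le1\le\nu(M+x)\quad\text{for every }x.$$

By Fubini's theorem, $\nu(\partial M+x)=0$ for a.e. $x$. Thus the reflected measure $\check\nu$ satisfies $1_M*\check\nu=1$ a.e. The measure $\check\nu-\delta_0$ is positive and satisfies the hypothesis of (T1), so $M$ tiles. $\square$

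*Proof of Corollary A.* Take $\Omega=T=M/2$ and any $g$ satisfying (1.2). By Proposition 2.1, the nodes of a formula exact on $2M$ form an expansion set, so Theorem 3.1 applies. If $M$ tiles, the lattice formula in its proof has density $|M|$. $\square$

The upper bounds rest on one operation. Let $u$ be a unit vector, $\xi\in\mathbb R^m$, $\ell>0$, and let $h'$ be an alias function on $u^\perp$. Then

$$h(\xi+su+\zeta)=1_{\ell\mathbb Z}(s)\,h'(\zeta)\qquad(s\in\mathbb R,\ \zeta\in u^\perp)\tag{4.7}$$

defines an alias function on $\mathbb R^m$. Its cost is $\ell$ times the cost of $h'$.

Write $q_m=q(K_1)$ in dimension $m$.

**Lemma 4.4** (Cancellation of aliases). *For $m\ge2$ and every lattice $\Lambda\subset\mathbb R^m$,*

$$q_m\le\det\Lambda+q_{m-1}\sum_{\lambda\in\Lambda,\ 0<|\lambda|<1}|\lambda|\,(1-|\lambda|^2)^{(m-1)/2}.\tag{4.8}$$

*Proof.* For $0<|\xi|<1$, apply (4.7) with $u=\xi/|\xi|$ and $\ell=2|\xi|$. Choose $h'$ to agree with $1_{\{0\}}$ on the open ball of radius $(1-|\xi|^2)^{1/2}$ in $u^\perp$. Call the result $h_\xi$. Its cost can be made arbitrarily close to

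$$2|\xi|(1-|\xi|^2)^{(m-1)/2}q_{m-1}.$$

A point of $K_1$ at which $h_\xi\ne0$ has the form $k\xi+\zeta$ with $k$ odd and $\zeta\perp\xi$. Then $|\zeta|^2<1-k^2|\xi|^2\le1-|\xi|^2$, which forces $\zeta=0$. Thus $h_\xi$ agrees on $K_1$ with the indicator function of the odd multiples of $\xi$.

Every nonzero $\lambda\in\Lambda$ is an odd multiple of a vector $\xi=2^j\xi_0$, where $j\ge0$ and $\xi_0\in\Lambda$ is primitive. This $\xi$ is unique up to sign, and $|\xi|\le|\lambda|$. Choose one vector from each such pair $\pm\xi$ in $K_1$. Then $1_\Lambda-\sum_\xi h_\xi$ agrees with $1_{\{0\}}$ on $K_1$. Adding the costs proves (4.8). $\square$

*Proof of Theorem 3.2.* Put $\rho_m=2^mq_m/\omega_m$, so that $q(K_{2r})=\rho_m|K_r|$. The lattice $\mathbb Z$ gives $\rho_1\le1$.

For $m\ge2$, use polar coordinates and the identity $\omega_m=2\omega_{m-1}\int_0^{\pi/2}\sin^m\theta\,d\theta$ to obtain

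$$I_m:=\int_{K_1}|\xi|(1-|\xi|^2)^{(m-1)/2}d\xi=m\omega_m\int_0^{\pi/2}(\sin\theta\cos\theta)^md\theta=\frac{m\,\omega_m^2}{2^{m+1}\omega_{m-1}}.$$

By (T3) and (4.8), $q_m\le d+q_{m-1}I_m/d$ for every $d>0$. Hence $q_m\le2\sqrt{q_{m-1}I_m}$, which is equivalent to

$$\rho_m\le2\sqrt{m\,\rho_{m-1}}.$$

By induction, $\rho_m<4m$.

Now let $\Lambda$ be a densest packing lattice with minimal distance $1$. Its determinant is $d_m=2^{-m}\omega_m/\Delta_m$. Let $N$ be the number of its shortest vectors. For $s<1$ close to $1$, inequality (4.8) for $s\Lambda$ gives

$$q_m\le s^md_m+Nq_{m-1}(1-s^2)^{(m-1)/2}.$$

If $m\ge4$, the last term is $o(1-s)$ as $s\uparrow1$. Hence $q_m<d_m$, that is, $\rho_m<1/\Delta_m$.

Both bounds on $\rho_m$ are strict, so an alias function realizes them. Proposition 2.2 completes the proof. $\square$

*Proof of Corollary B.* Here $M=\overline K_r$, which does not tile for $m\ge2$. The bounds on $\mathcal D$ follow from Theorems 3.1 and 3.2 and Proposition 2.1.

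Suppose that $\Lambda^*$ is an expansion set and that $\lambda\in\Lambda$ satisfies $0<|\lambda|<a+b$. Choose $t\in K_a$ with $t+\lambda\in K_b$. Take $F_0\ne0$ in $L^2$ with spectrum in a sufficiently small ball about $t$. Then $(1-e_\lambda)F_0$ vanishes on $\Lambda^*$, contradicting Lemma 4.1. Thus $\Lambda$ packs $K_r$, and $\det\Lambda\ge|K_r|/\Delta_m$. The last assertion follows from Theorem 3.2. $\square$

*Proof of Theorem 3.3.* Every bounded open convex set $O'\ni0$ satisfies $q(O')\le|O'|$. In dimension one this is immediate. In higher dimensions, (T3) gives for each $d>|O'|$ a lattice of determinant $d$ with no nonzero point in $O'$. This also settles the theorem for $m=1$.

For $m\ge2$ put

$$O=\operatorname{int}(M-M),\qquad C=(1+1/m)\overline O,\qquad\psi(z)=\log\frac1{|C|}\int_Ce^{z\cdot x}dx.$$

By (T5), $\int e^{-\psi}\ge(\pi^3/4)^m/|C|$. Hence (T4) gives

$$\int e^{-\psi^*}\le(8/\pi^2)^m|C|.\tag{4.9}$$

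Fix $\xi\in O$ and $z\ne0$. Put $u=z/|z|$, $H=\sup_{x\in O}x\cdot u$ and $O'=(O-\xi)\cap u^\perp$. Construction (4.7) with $\ell=2H$ gives alias functions that agree with $1_{\{\xi\}}$ on $O$. The infimum of their costs is at most $2H|O'|_{m-1}$.

The cap $\{x\in C:z\cdot(x-\xi)\ge0\}$ contains a cone with base $\xi+O'$ and height at least $H/m$. On this cap $e^{z\cdot(x-\xi)}\ge1$. Therefore

$$\frac{H|O'|_{m-1}}{m^2}\le|C|\,e^{\psi(z)-z\cdot\xi}.$$

Taking the infimum over $z$, we see that $1_{\{\xi\}}$ can be represented on $O$ at any cost greater than $2m^2|C|e^{-\psi^*(\xi)}$.

Subtract these alias functions from $1_\Lambda$, one for each nonzero point of $\Lambda\cap O$. By (T3) and (4.9),

$$q(O)\le d+2m^2(8/\pi^2)^m|C|^2/d\qquad\text{for every }d>0.$$

Since $|C|\le e|O|$ and $2\sqrt2\,e<8$, optimizing in $d$ gives $q(O)<8m(\sqrt8/\pi)^m|O|$. Now apply Propositions 2.2 and 2.1. For symmetric $M$ we have $|O|=2^m|M|$. $\square$

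*Proof of Theorem 3.4.* Form the stationary version as in § 2, using the hull of the pair consisting of the counting measure and $\mu=\sum w_y\delta_y$. Exactness passes to this hull, and $D\le(1+\varepsilon)^m|K_1|$.

The ball $K_8$ is covered by at most $17^m$ unit balls. Splitting spectra accordingly and using the Cauchy–Schwarz inequality gives

$$\Bigl|\int F\overline{F'}\,d\mu\Bigr|\le17^m\beta\,\|F\|_2\|F'\|_2\qquad(F,F'\in PW(K_8)).\tag{4.10}$$

This also passes to the hull.

Let $\gamma$ be the positive spectral measure of the stationary random measure $\mu$. Thus $\mathbb E|\int\phi\,d\mu|^2=\int|\hat\phi|^2d\gamma$ for band-limited $\phi\in L^1$. Exactness implies that $\gamma=\delta_0$ on $K_2$ and that $\mathbb E\mu$ is Lebesgue measure.

Define $A_R$ on $PW(K_R)$ by $\langle A_RF,F'\rangle=\int F\overline{F'}d\mu$. If $\hat k=1_{K_R}$, its kernel satisfies $a(x,0)=\int k\,L_xk\,d\mu$. Plancherel's theorem therefore gives

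$$\operatorname{tr}A_R=|K_R|,\qquad\operatorname{tr}A_R^*A_R=\int|K_R\cap(K_R+\xi)|\,d\gamma(\xi).\tag{4.11}$$

Since $A_R$ factors through $\ell^2(Y)$, the closure of its range has dimension at most $D$. The Cauchy–Schwarz inequality for the trace gives $|K_R|^2\le D\operatorname{tr}A_R^*A_R$.

Take $R=(1+\varepsilon)^2\le4$. Then $|K_R|\ge2D$, so $\operatorname{tr}A_R^*A_R\ge2|K_R|$. In (4.11) the origin contributes $|K_R|$. The remaining contribution comes from $2\le|\xi|<2R$, where the integrand is at most

$$(R^2-1)^{m/2}|K_1|\le(15\varepsilon)^{m/2}|K_1|.$$

Hence $\gamma(K_{2R})\ge(15\varepsilon)^{-m/2}$.

Finally, $|K_{2R}\cap(K_{2R}+\xi)|\ge|K_R|$ for $\xi\in K_{2R}$. By (4.11) and (4.10),

$$|K_R|(15\varepsilon)^{-m/2}\le\operatorname{tr}A_{2R}^*A_{2R}\le17^{2m}\beta^2\,|K_{2R}|.$$

This proves the theorem with $c=1/(60\cdot17^4)$. $\square$
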